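\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\obj}{\tilde{\Phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\LARGE \bf Real-time Preference Optimization: The Minimax Rate for\\ Exponentially Stable Plants and Smooth Strongly Convex Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to steer a plant to a user's preferred steady state when the user can only report, with noise, whether the present step is better than a recent one. The existing guarantee for this problem needs a fast plant and leaves an error that does not vanish. We propose a controller that sums the user's answers along each transient. For every exponentially stable plant with a Lipschitz steady-state map, it converges almost surely to the optimum, provided that the utility is Lipschitz in the state and that its steady-state value is smooth and strongly convex around a known compact convex input set. With $n$ inputs, time constant $\tau$ and Bradley--Terry comparisons of consecutive steps, the mean squared error after a large number $T$ of steps is $\mathcal{O}(n\tau\ln T/\sqrt{T})$. For a fixed condition number of at least three, we prove a minimax lower bound of the same order, logarithm included, even for known linear plants. If the user can recall $r$ steps, both bounds hold with $\max\{1,\tau\ln T/r\}$ in place of $\tau\ln T$.
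\end{abstract}

\section{Introduction}
The best operating point of a heating system or an assistive device depends on the person who uses it. That person can seldom put a number on comfort, but can tell whether things have just improved. A controller that learns from such answers has to deal with the dynamics of the plant: the user judges the current state, while the controller is looking for the best equilibrium.

Online Feedback Optimization (OFO) finds optimal equilibria by running an optimization algorithm in closed loop with the plant \cite{hauswirth}. Its model-free versions use one-point residuals \cite{he}, two-point differences \cite{mehrnoosh} or direct search \cite{robert}. A classical way to suppress transients is to hold each input for a while before measuring. This is done in sampled-data extremum seeking \cite{teel} and in decision-dependent learning with geometrically decaying dynamics \cite{ray}. These methods all measure the objective numerically.

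Optimization from comparisons is well developed when there is no plant. Following \cite{yue,jamieson}, regret of order $\sqrt{T\ln T}$ was obtained for smooth strongly convex costs, first for a fixed cost \cite{kumagai} and recently for adversarial ones \cite{lu}. General links are treated in \cite{saha}. Unbiased estimates of utility gaps are built in \cite{chayti}, and the number of comparisons needed to estimate a gradient is determined in \cite{chen}. In these works the user compares two points of the learner's choice. Comparisons with items consumed earlier are studied in \cite{recycling}, also without a plant. The benchmark for static smooth strongly convex problems is the minimax error $n/\sqrt{T}$ under noisy function values \cite{shamir}.

The closest work is that of Wang, Xu and Jones \cite{wxj}, who introduced the closed-loop problem in which the user compares two consecutive time steps. Their Theorem~1 bounds the mean squared distance to the optimum by a decaying term plus a residual $\mathcal{O}(\mu,\delta)$. Here $\delta$ is the exploration radius and $\mu$ is a constant of the plant. The result needs $\mu<1$, which excludes slow plants, and the part of the residual due to $\mu$ cannot be tuned away. Waiting before asking does not solve this. Once the plant has settled, two consecutive steps feel alike, and the answer is nearly a fair coin toss.

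In this paper we remove the residual and the restriction on $\mu$, and we determine the best possible rate. Our controller keeps asking throughout a transient and adds up the answers. The utility increments telescope, so the sum estimates the gap between two equilibria that the user never compared. Consider an exponentially stable plant with time constant $\tau$, a Lipschitz steady-state map and a utility that is Lipschitz in the state. Let the steady-state utility be $m$-strongly convex with condition number $\kappa$ around a known compact convex input set, and let a Bradley--Terry user recall $r$ steps. For large $T$, the mean squared error of the applied input is then at most $16\sqrt{\kappa}$ times
\begin{equation}
\label{eq: rate}
    \frac{n}{m\sqrt{T}}\max\Big\{1,\frac{\tau\ln T}{r}\Big\}
\end{equation}
(Theorem~\ref{thm: upper}). Conversely, if $\kappa\geq3$ and the other constants meet two mild conditions, every controller has worst-case error at least $1/512$ times \eqref{eq: rate} for large $T$ (Theorem~\ref{thm: lower}). The feedback model of \cite{wxj} is the case $r=1$, where transients therefore cost a factor of order $\tau\ln T$ over the static benchmark. We also consider the noise-free user, left open in \cite{wxj}. If discontinuous plants are allowed, then no controller can guarantee convergence from noise-free consecutive comparisons.

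\section{Problem Formulation and Preliminaries}
\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $\mathbb{B}$ and $\mathbb{S}$ are the closed unit ball and the unit sphere of $\R^n$, and $\Pi_{\U}$ is the projection onto $\U$. We write $\sat_a(t)=\max\{-a,\min\{a,t\}\}$. Time steps are indexed by $k\geq0$ and controller epochs by $j\geq1$. All maps are Borel measurable.

\subsection{Problem Formulation}
The plant is
\begin{equation}
\label{eq: plant}
    x_{k+1}=f(x_k,u_k),\qquad x_k\in\R^{n_x},\quad u_k\in\R^{n},
\end{equation}
and $h(u)$ is its equilibrium under the constant input $u$. The controller knows a compact convex set $\U\subset\R^n$ and may explore in $\U^+=\U+\bar\delta\mathbb{B}$, where $\bar\delta>0$. Let $D$ be an upper bound on the diameter of $\U^+$.

\begin{assumption}
\label{ap: plant}
The map $h$ is $L_h$-Lipschitz on $\U^+$, with $L_h>0$. There are $M\geq1$ and $\lambda\in(0,1)$ such that holding any $u\in\U^+$ from any state $x_k$ gives
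\begin{equation}
\label{eq: stable}
    \|x_{k+i}-h(u)\|\leq M\lambda^i\|x_k-h(u)\|,\qquad i\geq0.
\end{equation}
The initial state $x_0$ is within distance $L_hD$ of $h(\U^+)$.
\end{assumption}

The condition on $x_0$ can always be met by increasing $D$. We call $\tau=1/\ln(1/\lambda)$ the time constant. In \cite{wxj}, stability is expressed by a function $V$ with
\begin{align*}
    &\alpha_1\|x-h(u)\|^2\leq V(x,u)\leq\alpha_2\|x-h(u)\|^2,\\
    &V(f(x,u),u)\leq V(x,u)-\alpha_3\|x-h(u)\|^2.
\end{align*}
This implies \eqref{eq: stable} with $M^2=\alpha_2/\alpha_1$ and $\lambda^2=1-\alpha_3/\alpha_2$. The constant of \cite{wxj} is then $\mu=2M^2\lambda^2$, and we place no restriction on it.

The user has a latent utility $\Phi(x,u)$, for which lower values are better. With $\obj(u)=\Phi(h(u),u)$, the goal is to reach
\begin{equation*}
    u^*=\arg\min_{u\in\U}\obj(u).
\end{equation*}

\begin{assumption}
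\label{ap: lipschitz}
There is $L_x>0$ such that $\Phi(\cdot,u)$ is $L_x$-Lipschitz for every $u\in\U^+$.
\end{assumption}

\begin{assumption}
\label{ap: convex}
On $\U^+$, the function $\obj$ is $m$-strongly convex and $L_0$-Lipschitz, and its gradient is $L_1$-Lipschitz. We set $\kappa=L_1/m$.
\end{assumption}

These properties are imposed on all of $\R^n$ in \cite{wxj}. A strongly convex function cannot be globally Lipschitz, which is why we work on a bounded set. If $\U$ contains the unconstrained minimizer, our target is the one in \cite{wxj}. We also allow $u^*$ to lie on the boundary of $\U$.

\subsection{User model}
At step $k$ the user experiences $y_k=\Phi(x_{k+1},u_k)$, transient included. The user has a recall horizon $r\in\{1,2,\dots\}\cup\{\infty\}$. At most once per step, the controller may choose a lag $1\leq\ell\leq\min\{r,k\}$ and ask whether step $k$ is better than step $k-\ell$. The answer is $b_k\in\{-1,1\}$.

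\begin{assumption}
\label{ap: user}
Given everything that precedes the answer, $b_k=1$ with probability $\sigma(y_{k-\ell}-y_k)$. The link $\sigma:\R\to[0,1]$ satisfies, for some $c>0$ and $c_3\geq0$,
\begin{equation}
\label{eq: link}
    |2\sigma(t)-1-ct|\leq c\,c_3|t|^3,\qquad t\in\R.
\end{equation}
\end{assumption}

The Bradley--Terry link $\sigma(t)=1/(1+e^{-t})$ has $2\sigma(t)-1=\tanh(t/2)$, so \eqref{eq: link} holds with $c=1/2$ and $c_3=1/12$. Together with $r=1$, it is the user model of \cite{wxj}. By Taylor's theorem, \eqref{eq: link} also holds for any link with $\sigma(t)+\sigma(-t)=1$, $\sigma'(0)>0$ and a bounded third derivative, such as the probit link.

\section{Online gradient estimation with accumulated preferences}
Algorithm~\ref{algorithm} works in epochs. Epoch $j$ has two halves of $2N_j$ steps each. It occupies the steps $t_{j-1}\leq k<t_j$, where $t_j=4\sum_{i\leq j}N_i$ and $t_0=0$. The controller uses neither a plant model nor state measurements.

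\begin{algorithm}[!t]
    \renewcommand{\algorithmicrequire}{\textbf{Input:}}
    \caption{Controller with accumulated comparisons}
    \label{algorithm}
    \begin{algorithmic}[1]
        \REQUIRE $z_1\in\U$, positive integers $N_j$, radii $\delta_j\in(0,\bar\delta]$, step sizes $\eta_j>0$
        \FOR{$j=1,2,\ldots$}
            \STATE set $\ell_j=\min\{r,N_j\}$ and draw $v_j$ uniformly from $\mathbb{S}$, independently of the past;
            \STATE apply $u_j^-=z_j-\delta_jv_j$ for $2N_j$ steps;\label{line: settle}
            \STATE apply $u_j^+=z_j+\delta_jv_j$ for $2N_j$ steps, ask with lag $\ell_j$ at each of them, and let $S_j$ be the sum of the answers;\label{line: ask}
            \STATE $z_{j+1}=\Pi_{\U}\big(z_j+\frac{\eta_jn}{2c\ell_j\delta_j}S_jv_j\big)$;\label{line: update}
        \ENDFOR
    \end{algorithmic}
\end{algorithm}

Line~\ref{line: settle} brings the plant close to $h(u_j^-)$, so that earlier epochs have almost no effect on what follows.

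In Line~\ref{line: ask}, the input moves by $2\delta_j$ and the user comments on the whole response. A single answer can be misleading, since the utility may react late or move the wrong way at first. However, all increments are small, so by \eqref{eq: link} the expected answers are almost proportional to them. The intermediate utilities then cancel in the sum $S_j$.

Line~\ref{line: update} inserts this sum into the spherical gradient estimator of \cite{flaxman}, which is applied to single comparisons in \cite{yue,wxj,lu,chen}. Throughout, $u_k$ denotes the input actually applied, exploration included.

\section{Performance Analysis}
We call the deterministic sequences $N_j,\delta_j,\eta_j$ \emph{admissible} if $N_j$ is nondecreasing and $M\lambda^{N_j}\leq1/2$. Let $\F_j$ be the history before $v_j$ is drawn. Define $G=ML_xL_h$, $K=2L_0+4G$ and
\begin{equation*}
    \omega_j=MD\lambda^{N_j},\quad
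    \xi_j=K\omega_j+c_3(1+\tau)K^3(\delta_j+\omega_j)^3.
\end{equation*}
We begin with a stability bound that holds whatever the user answers.

\begin{lemma}
\label{lemma: stable}
Let Assumption~\ref{ap: plant} hold and let the parameters be admissible. After $i$ steps of any half epoch with input $u$, the state $x$ satisfies $\|x-h(u)\|\leq2ML_hD\lambda^i$. In epoch $j$, this is at most $2L_h\omega_j$ for $i\geq N_j$.
\end{lemma}
\begin{proof}
See Appendix~\ref{proof: stable}.
\end{proof}

The next lemma recovers a comparison of two equilibria from comparisons of transient states.

\begin{lemma}
\label{lemma: sum}
Under Assumptions~\ref{ap: plant}--\ref{ap: user} and for admissible parameters,
\begin{equation*}
    \Big|\frac{\E[S_j|\F_j,v_j]}{c\ell_j}-\big(\obj(u_j^-)-\obj(u_j^+)\big)\Big|\leq\xi_j,
\end{equation*}
and $\operatorname{Var}(S_j|\F_j,v_j)\leq2N_j$.
\end{lemma}
\begin{proof}
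See Appendix~\ref{proof: sum}.
\end{proof}

\begin{remark}
A transient can shift the mean of one answer by an amount of order $\delta_j$, which is the size of the signal itself. This causes the residual in \cite{wxj}. For the sum, the error is of order $\delta_j^3$ once $\omega_j\leq\delta_j^3$, and this takes only $\mathcal{O}(\tau\ln(1/\delta_j))$ steps.
\end{remark}

\begin{lemma}
\label{lemma: descent}
Under Assumptions~\ref{ap: plant}--\ref{ap: user} and for admissible parameters,
\begin{equation*}
    \E[\|z_{j+1}-u^*\|^2|\F_j]\leq(1-m\eta_j)\|z_j-u^*\|^2+m\eta_jW_j,
\end{equation*}
where
\begin{equation*}
    W_j=\kappa\delta_j^2+\frac{n\xi_j^2}{4m^2\delta_j^2}
    +\frac{\eta_jn^2}{4m\delta_j^2}\Big(\frac{2N_j}{c^2\ell_j^2}+(2L_0\delta_j+\xi_j)^2\Big).
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{proof: descent}.
\end{proof}

For constant admissible parameters with $m\eta\leq1$ and $\omega\leq\delta^3$, iterating Lemma~\ref{lemma: descent} gives
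\begin{equation*}
    \E\|z_{j+1}-u^*\|^2\leq(1-m\eta)^j\|z_1-u^*\|^2+\mathcal{O}\Big(\delta^2+\frac{\eta N}{\delta^2}\Big).
\end{equation*}
This has the form of \cite[Theorem~1]{wxj}, but the last term can be made arbitrarily small, however slow the plant is. Our main result lets the parameters vary. Write
\begin{equation*}
    \Lambda(k)=\max\{1,\tau\ln k/r\}.
\end{equation*}

\begin{theorem}
\label{thm: upper}
Under Assumptions~\ref{ap: plant}--\ref{ap: user}, run Algorithm~\ref{algorithm} with $N_j=\lceil\tau\ln(2Mj)\rceil$ and
\begin{equation*}
    \eta_j=\frac{4N_j}{mt_j},\qquad
    \delta_j^2=\min\Big\{\bar\delta^2,\frac{nN_j}{c\ell_j\sqrt{mL_1t_j}}\Big\}.
\end{equation*}
Then $(x_k,u_k)\to(h(u^*),u^*)$ almost surely. For all $k\geq k_0$,
\begin{equation}
\label{eq: upper}
    \E\|u_k-u^*\|^2\leq B_k:=\frac{8\sqrt{\kappa}\,n\,\Lambda(k)}{c\,m\sqrt{k}},
\end{equation}
and $\E\|x_{k+1}-h(u^*)\|^2\leq16M^2L_h^2B_k$. The threshold $k_0$ depends only on $n$, $\bar\delta$ and the constants in the assumptions. It does not depend on $r$ or $n_x$.
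\end{theorem}
\begin{proof}
See Appendix~\ref{proof: upper}.
\end{proof}

The proof uses Assumption~\ref{ap: lipschitz} only within distance $2ML_hD$ of $h(u)$, so utilities that are quadratic in the state are covered too. The tuning involves only $cm$, $cL_1$, $M$ and $\tau$. A lower bound on the first and upper bounds on the others suffice, and they then replace the true values in the theorem. If no bounds are available, only logarithmic factors are lost.

\begin{corollary}
\label{cor: free}
Under Assumptions~\ref{ap: plant}--\ref{ap: user}, run Algorithm~\ref{algorithm} with $r=1$, $N_j=\lceil\ln^2(2j)\rceil$, $\delta_j=\bar\delta j^{-1/4}$ and $\eta_j/c=\ln(2j)/j$. This controller uses no constant of the plant, the utility or the link, and $\E\|u_k-u^*\|^2=\mathcal{O}(\ln^5k/\sqrt{k})$.
\end{corollary}
\begin{proof}
See Appendix~\ref{proof: free}.
\end{proof}

We now show that \eqref{eq: upper} has the optimal order. The competing controller may know the plant, measure its state and randomize. It may choose inputs, lags and question times adaptively, and it may run for any finite number of steps.

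\begin{theorem}
\label{thm: lower}
Fix $\U$, $\bar\delta$ and the constants in Assumptions~\ref{ap: plant}--\ref{ap: convex}, with $0$ in the interior of $\U$, $L_1\geq3m$ and $L_0\geq2mD$. Let $\sigma$ be the Bradley--Terry link. There is $T_0$ such that, for every $T\geq T_0$ and every $r$, there exist one plant and $2^n$ utilities that satisfy these assumptions and have the following property. If a controller asks at most $T$ questions and returns $\hat u$, then for one of the utilities
\begin{equation}
\label{eq: lower}
    \E\|\hat u-u^*\|^2\geq\frac{n\,\Lambda(T)}{512\,m\sqrt{T}}.
\end{equation}
The plant can be chosen in either of two ways:
\begin{enumerate}
    \item[(a)] linear and time-invariant, with $n\lceil\tau\ln T/16\rceil$ states;
    \item[(b)] Lipschitz continuous with $3n$ states, each utility being $m\|u\|^2$ plus a linear function of $x$.
\end{enumerate}
\end{theorem}
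\begin{proof}
See Appendix~\ref{proof: lower}.
\end{proof}

Taking $\hat u=u_T$, the two theorems determine the minimax error for large $T$ up to a factor $\mathcal{O}(\sqrt\kappa)$. For fixed $\kappa$, they agree in $n$, $m$, $\tau$, $r$ and $T$. In particular, the static order $n/\sqrt T$ is attainable exactly when the recall horizon is at least of order $\tau\ln T$. Since \eqref{eq: lower} counts questions, pausing between questions does not improve the order.

\begin{remark}
Both plants admit the Lyapunov function $V=\|x-h(u)\|^2$, with $\mu=2\lambda^2$. The lower bound thus applies also to the fast plants of \cite{wxj}. As usual for minimax bounds, the hard instances depend on $T$, and a particular plant may allow a better rate.
\end{remark}

\section{Examples}
We give two analytical examples. They show why the answers are accumulated and why Assumption~\ref{ap: user} asks for a noisy user.

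\subsection{A plant with input delay}
Let $n=1$, $x=(x^{(1)},x^{(2)})$ and $f(x,u)=(u,\lambda x^{(1)})$. Let $\Phi$ be a Huber function of $x^{(2)}$ whose quadratic part covers $\lambda\U^+$. Assumptions~\ref{ap: plant}--\ref{ap: convex} hold, and $y_k$ does not depend on $u_k$.

The controller of \cite{wxj} moves its nominal input by $\frac{\eta}{2\delta}b_kv_k$, where $v_k$ is the direction explored at step $k$. Here $v_k$ is independent of $b_k$ and of the past. The nominal input is therefore a martingale, and its mean squared error grows by $(\eta/2\delta)^2$ at each step, for every tuning. On the same instance, Algorithm~\ref{algorithm} converges at the rate \eqref{eq: upper}.

\subsection{A noise-free user}
A noise-free user reports the sign of $y_{k-1}-y_k$, ties included. In the simulations of \cite{wxj}, such a user speeds up convergence. In the worst case, exact signs are not enough, because they conceal the sizes of the increments.

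\begin{proposition}
\label{prop: noisefree}
Let $r=1$ and let the user be noise-free. Fix the constants in Assumptions~\ref{ap: plant}--\ref{ap: convex}, with $L_0\geq mD$. Let $\pm\zeta\in\U$ and $m\|\zeta\|<\lambda L_xL_h$. There are one plant, with discontinuous $f$, and two utilities $\Phi_\pm$ that satisfy these assumptions, such that every controller has $\max_\pm\E_\pm\|u_k-u_\pm^*\|^2\geq\|\zeta\|^2$ for all $k$.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof: noisefree}.
\end{proof}

\section{Conclusion}
Summing noisy comparisons along a transient reveals the utility gap between two equilibria. Under Assumptions~\ref{ap: plant}--\ref{ap: user}, this gives exact convergence for exponentially stable plants of any speed. For a Bradley--Terry user and under the conditions of Theorem~\ref{thm: lower}, the rate \eqref{eq: rate} is minimax optimal for large horizons, up to a factor $\mathcal{O}(\sqrt\kappa)$. We have not determined the optimal dependence on $\kappa$. It also remains open whether the logarithm disappears when $f$ and $\Phi$ are uniformly smooth, and whether Proposition~\ref{prop: noisefree} extends to continuous plants.

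\appendix
\subsection{Proof of Lemma~\ref{lemma: stable}}
\label{proof: stable}
\begin{proof}
All inputs lie in $\U^+$. Suppose that a half epoch with input $u$ starts within distance $L_hD$ of $h(\U^+)$, as the first one does. Then it starts within $2L_hD$ of $h(u)$, and \eqref{eq: stable} gives the stated bound. At its end, the distance to $h(u)$ is at most $2ML_hD\lambda^{2N_j}\leq L_hD$. The claim follows by induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma: sum}}
\label{proof: sum}
\begin{proof}
Condition on $\F_j$ and $v_j$, and drop the index $j$. The trajectory during the epoch is then deterministic. Hence the $2N$ answers are independent, which gives the variance bound.

Label the utilities of the epoch $Y_{1-2N},\dots,Y_{2N}$, so that $Y_1$ is the first one under $u^+$. Let $\Delta_i=Y_{i-\ell}-Y_i$ for $1\leq i\leq2N$. By \eqref{eq: link},
\begin{equation}
\label{eq: linearize}
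    \Big|\frac{\E S}{c}-\sum_{i=1}^{2N}\Delta_i\Big|\leq c_3\sum_{i=1}^{2N}|\Delta_i|^3.
\end{equation}
Since $\ell\leq N$, Lemma~\ref{lemma: stable} and Assumption~\ref{ap: lipschitz} yield
\begin{align}
    |Y_i-\obj(u^-)|&\leq2G\omega,\qquad -\ell<i\leq0,\label{eq: before}\\
    |Y_i-\obj(u^+)|&\leq2G\omega,\qquad 2N-\ell<i\leq2N.\nonumber
\end{align}
The linear part of \eqref{eq: linearize} telescopes:
\begin{equation*}
    \sum_{i=1}^{2N}\Delta_i=\sum_{i=1-\ell}^{0}Y_i-\sum_{i=2N-\ell+1}^{2N}Y_i.
\end{equation*}
It therefore differs from $\ell(\obj(u^-)-\obj(u^+))$ by at most $4\ell G\omega\leq\ell K\omega$.

For the cubic part, note that the second half starts within $2L_h\omega$ of $h(u^-)$, and so within $2L_h(\delta+\omega)$ of $h(u^+)$. By \eqref{eq: stable},
\begin{equation}
\label{eq: after}
    |Y_i-\obj(u^+)|\leq2G(\delta+\omega)\lambda^i,\qquad1\leq i\leq2N.
\end{equation}
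For $i\leq\ell$, \eqref{eq: before} and \eqref{eq: after} give
\begin{equation*}
    |\Delta_i|\leq2G\omega+2L_0\delta+2G(\delta+\omega)\leq K(\delta+\omega).
\end{equation*}
For $i>\ell$, two uses of \eqref{eq: after} give $|\Delta_i|\leq K(\delta+\omega)\lambda^{i-\ell}$. As $\sum_{q\geq1}\lambda^{3q}=1/(e^{3/\tau}-1)\leq\tau$, we obtain
\begin{equation*}
    \sum_{i=1}^{2N}|\Delta_i|^3\leq\ell(1+\tau)K^3(\delta+\omega)^3.
\end{equation*}
Insert both estimates into \eqref{eq: linearize} and divide by $\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma: descent}}
\label{proof: descent}
\begin{proof}
Condition on $\F_j$ and drop the index $j$. The next iterate is $z^+=\Pi_\U(z-\eta g)$ with $g=-\frac{n}{2c\ell\delta}Sv$. Let $w$ be uniform on $\mathbb{B}$. The divergence theorem gives the identity $\frac n\delta\E[\obj(z+\delta v)v]=\E\nabla\obj(z+\delta w)$, as in \cite{flaxman}. Denote this vector by $\bar g$. By Lemma~\ref{lemma: sum} and the symmetry of $v$,
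\begin{equation*}
    \E g=\bar g+e,\qquad e=\frac{n}{2\delta}\E[\rho(v)v],
\end{equation*}
for a function $\rho$ with $|\rho|\leq\xi$. Every unit vector $a$ has $\E|a^\top v|\leq1/\sqrt n$, so $\|e\|\leq\sqrt n\,\xi/(2\delta)$. Lemma~\ref{lemma: sum} also gives
\begin{equation*}
    \E\|g\|^2\leq\frac{n^2}{4\delta^2}\Big(\frac{2N}{c^2\ell^2}+(2L_0\delta+\xi)^2\Big).
\end{equation*}

Put $d=\|z-u^*\|^2$. Then
\begin{align*}
    \bar g^\top(z-u^*)
    &\geq\E[\obj(z+\delta w)-\obj(u^*+\delta w)]+\tfrac m2d\\
    &\geq\obj(z)-\obj(u^*)-\tfrac{L_1}{2}\delta^2+\tfrac m2d\\
    &\geq md-\tfrac{L_1}{2}\delta^2.
\end{align*}
The first line is strong convexity on $\U^+$. The second uses Jensen's inequality at $z$ and smoothness at $u^*$. The third uses strong convexity and the optimality of $u^*$ over $\U$.

The projection is nonexpansive, and $2\|e\|\sqrt d\leq md+\|e\|^2/m$. Therefore
\begin{align*}
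    \E\|&z^+-u^*\|^2\\
    &\leq d-2\eta(\bar g+e)^\top(z-u^*)+\eta^2\E\|g\|^2\\
    &\leq(1-m\eta)d+\eta L_1\delta^2+\frac{\eta}{m}\|e\|^2+\eta^2\E\|g\|^2.
\end{align*}
The last three terms add up to at most $m\eta W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: upper}}
\label{proof: upper}
\begin{proof}
The parameters are admissible, because $M\lambda^{N_j}\leq1/(2j)$. Below, the constants $C$ and the terms $o(1)$ depend only on the quantities on which $k_0$ may depend. Note that $N_j$ and $t_j$ do not depend on $r$, that $4j\leq t_j\leq4jN_j$, and that $N_j\leq C\ln t_j$.

\emph{Bound on $W_j$.} The sequence $\Lambda_j=N_j/\ell_j=\max\{1,N_j/r\}$ is nondecreasing, and $1\leq\Lambda_j\leq N_j$. Set
\begin{equation*}
    s_j=\frac{n\Lambda_j}{cm\sqrt{t_j}},\quad\text{so that}\quad\delta_j^2=\min\{\bar\delta^2,s_j/\sqrt\kappa\}.
\end{equation*}
Then $\delta_j\geq t_j^{-1/4}/C$ and $\delta_j^4\leq s_j^2\leq C\ln^2t_j/t_j$. Moreover,
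\begin{equation*}
    \omega_j\leq\frac{D}{2j}\leq\frac{2DN_j}{t_j}\leq Ct_j^{-3/4}\leq C\delta_j^3,
\end{equation*}
and hence $\xi_j\leq C\delta_j^3$. Substituting into $W_j$ gives
\begin{equation}
\label{eq: W}
\begin{split}
    W_j&\leq\kappa\delta_j^2+\frac{2s_j^2}{\delta_j^2}+C\delta_j^4+C\eta_j\\
    &\leq3\sqrt\kappa\,s_j+C\frac{\ln^2t_j}{t_j},
\end{split}
\end{equation}
where we used $1/\delta_j^2\leq\sqrt\kappa/s_j+1/\bar\delta^2$.

\emph{Input error.} Let $d_j=\E\|z_j-u^*\|^2$. Since $m\eta_j=(t_j-t_{j-1})/t_j$, Lemma~\ref{lemma: descent} gives
\begin{equation*}
    t_jd_{j+1}\leq t_{j-1}d_j+(t_j-t_{j-1})W_j.
\end{equation*}
Sum over $j\leq J$, using \eqref{eq: W} and
\begin{equation*}
    \sum_{j\leq J}\frac{t_j-t_{j-1}}{\sqrt{t_j}}\leq2\sqrt{t_J},\quad
    \sum_{j\leq J}\frac{t_j-t_{j-1}}{t_j}\leq1+\ln t_J.
\end{equation*}
The result is $d_{J+1}\leq6\sqrt\kappa\,s_J+C\ln^3t_J/t_J$.

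Let $t_J\leq k<t_{J+1}$ with $J\geq1$. As $k\to\infty$, we have $k/t_J\to1$ and $N_{J+1}\leq\tau\ln(2Mk)+1$. Hence $\Lambda_J\leq\Lambda_{J+1}\leq(1+o(1))\Lambda(k)$. The direction $v_{J+1}$ is centered and independent of $z_{J+1}$, so
\begin{equation*}
    \E\|u_k-u^*\|^2=d_{J+1}+\delta_{J+1}^2\leq(7+o(1))\frac{\sqrt\kappa\,n\Lambda(k)}{cm\sqrt k}.
\end{equation*}
This proves \eqref{eq: upper}.

\emph{State error.} Let $k'$ be the last step of the half epoch before the one that contains $k$. By Lemma~\ref{lemma: stable} and \eqref{eq: stable}, $\|x_{k+1}-h(u_k)\|\leq ML_h(2\omega_J+\|u_k-u_{k'}\|)$. Consequently,
\begin{equation}
\label{eq: state}
\begin{split}
    \|x_{k+1}-h(u^*)\|\leq ML_h\big(&2\omega_J+2\|u_k-u^*\|\\
    &+\|u_{k'}-u^*\|\big).
\end{split}
\end{equation}
Since $k-2N_{J+1}\leq k'<k$, we have $B_{k'}\leq(1+o(1))B_k$. Also $\omega_J=o(1)\sqrt{B_k}$. By Minkowski's inequality, the root mean square of the left side of \eqref{eq: state} is at most $(3+o(1))ML_h\sqrt{B_k}$. This gives the state bound.

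\emph{Almost sure convergence.} We use the Robbins--Siegmund theorem \cite{robbins}. It states that if $X_j,P_j\geq0$ are adapted, $\beta_j\geq0$ is summable and $\E[X_{j+1}|\F_j]\leq X_j-P_j+\beta_j$, then almost surely $X_j$ converges and $\sum_jP_j<\infty$. Take $X_j=\|z_j-u^*\|^2$, $P_j=m\eta_jX_j$ and $\beta_j=m\eta_jW_j\leq Ct_j^{-3/2}\ln^2t_j$. Because $m\eta_j\geq1/j$, the limit of $X_j$ is zero. As $\delta_j\to0$, we get $u_k\to u^*$, and \eqref{eq: state} gives $x_k\to h(u^*)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor: free}}
\label{proof: free}
\begin{proof}
The update involves $\eta_j$ and $c$ only through $\eta_j/c$. Choose $j_0\geq2$ such that $M\lambda^{N_j}\leq1/(2j)$ and $m\eta_j\geq1/j$ for $j\geq j_0$. A half epoch that starts within distance $\rho$ of $h(\U^+)$ ends within $M(\rho+L_hD)$ of it. The state at the start of epoch $j_0$ thus has a deterministic bound. After increasing $D$, Lemmas~\ref{lemma: stable}--\ref{lemma: descent} apply from epoch $j_0$ on.

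We have $\xi_j=\mathcal{O}(\delta_j^3)$ and $W_j=\mathcal{O}(\ln^3j/\sqrt j)$. With $d_j$ as above, $jd_{j+1}\leq(j-1)d_j+\mathcal{O}(\ln^4j/\sqrt j)$. Summing gives $d_j+\delta_j^2=\mathcal{O}(\ln^4j/\sqrt j)$. A step $k$ in epoch $j$ satisfies $j\leq k=\mathcal{O}(j\ln^2j)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: lower}}
\label{proof: lower}
We use Assouad's method \cite{tsybakov} with bounded coordinatewise perturbations of a quadratic, in the spirit of the static lower bound in \cite{shamir}. The method is applied to static comparisons in \cite{chayti}. The additional ingredient here is a plant that releases each perturbation gradually, over $N$ steps. The perturbation is so small that $N$ can be of order $\tau\ln T$ without violating the assumptions.

\begin{proof}
Set $N=\lceil\tau\ln T/16\rceil$ and
\begin{equation*}
    \Lambda'=\max\{1,N/r\},\qquad\epsilon^2=\frac{\Lambda'}{8m\sqrt T}.
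\end{equation*}
Then $\Lambda(T)/16\leq\Lambda'\leq N$ and $\lambda^{-2(N-1)}\leq T^{1/8}$. Hence, uniformly in $r$,
\begin{equation}
\label{eq: small}
    \epsilon N\lambda^{-2(N-1)}\leq\frac{N^{3/2}}{\sqrt{8m}\,T^{1/8}}\to0\quad\text{as }T\to\infty.
\end{equation}
Every condition below that is said to hold for large $T$ follows from \eqref{eq: small}. Together, these conditions define $T_0$.

\emph{Step 1: the utilities.} Let $\phi(0)=0$ and $\phi'(s)=\min\{1,\max\{0,(3-|s|)/2\}\}$. Then $|\phi|\leq2$, $0\leq\phi'\leq1$, $\phi'=1$ on $[-1,1]$, and $\phi'$ is $\frac12$-Lipschitz. Write $u^i$ for the $i$th coordinate of $u$. In Steps 3 and 4 we construct plants with $x_0=h(0)=0$, and functions $Z_1,\dots,Z_n$ of the state, such that:
\begin{enumerate}
    \item[(P1)] $h$ is $L_h$-Lipschitz and $\|f(x,u)-h(u)\|\leq\lambda\|x-h(u)\|$ for all $x,u$;
    \item[(P2)] $Z_i(h(u))=\phi(u^i/\epsilon)$;
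    \item[(P3)] for every input sequence, $|Z_i(x_k)|\leq2$ and $|Z_i(x_{k+1})-Z_i(x_k)|\leq4/N$;
    \item[(P4)] for every $\theta\in\{-1,1\}^n$, the utility
    \begin{equation*}
        \Phi_\theta(x,u)=m\|u\|^2-2m\epsilon^2\sum_{i=1}^n\theta_iZ_i(x)
    \end{equation*}
    is $L_x$-Lipschitz in $x$.
\end{enumerate}
Assumptions~\ref{ap: plant} and \ref{ap: lipschitz} follow from (P1) and (P4). By (P2),
\begin{equation*}
    \partial_i\obj_\theta(u)=2mu^i-2m\epsilon\theta_i\phi'(u^i/\epsilon).
\end{equation*}
The second term is $m$-Lipschitz in $u^i$, so $\obj_\theta$ is $m$-strongly convex and $3m$-smooth. Its gradient vanishes at $\epsilon\theta$. For large $T$ we have $\epsilon\sqrt n\,\mathbb{B}\subset\U$. Then $u^*=\epsilon\theta$, and on $\U^+$ the gradient has norm at most $2m(\|u\|+\epsilon\sqrt n)\leq2mD\leq L_0$. Thus Assumption~\ref{ap: convex} holds.

\emph{Step 2: the information in the answers.} Let $\mathbb{P}_\theta$ be the joint law of the controller's random seed and the answers, padded with fair coins if there are fewer than $T$. The plant does not depend on $\theta$. The seed and the earlier answers therefore determine the time $k$ and lag $\ell\leq r$ of the next question, together with all inputs and states up to it.

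By (P3),
\begin{equation*}
    |Z_i(x_{k+1})-Z_i(x_{k+1-\ell})|\leq4\min\{1,r/N\}=4/\Lambda'.
\end{equation*}
If $\theta$ and $\theta'$ differ only in coordinate $i$, their values of $y_{k-\ell}-y_k$ thus differ by at most $16m\epsilon^2/\Lambda'=2/\sqrt T$.

The Kullback--Leibler divergence between Bernoulli laws with parameters $\sigma(a)$ and $\sigma(a')$ is a Bregman divergence of $t\mapsto\ln(1+e^t)$. This function has second derivative at most $1/4$, so the divergence is at most $(a-a')^2/8$. The chain rule now gives $\mathrm{KL}(\mathbb{P}_\theta\|\mathbb{P}_{\theta'})\leq1/2$. By Pinsker's inequality, $\mathrm{TV}\leq\sqrt{\mathrm{KL}/2}\leq1/2$.

Let $\hat\theta_i=1$ if $\hat u^i\geq0$, and $\hat\theta_i=-1$ otherwise. For each such pair $\theta,\theta'$,
\begin{equation*}
    \mathbb{P}_\theta(\hat\theta_i\neq\theta_i)+\mathbb{P}_{\theta'}(\hat\theta_i\neq\theta_i')\geq1-\mathrm{TV}\geq1/2.
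\end{equation*}
A wrong sign forces $|\hat u^i-\epsilon\theta_i|\geq\epsilon$. Averaging over $\theta$ and summing over $i$, we find
\begin{equation*}
    2^{-n}\sum_\theta\E_\theta\|\hat u-\epsilon\theta\|^2\geq\frac{n\epsilon^2}{4}\geq\frac{n\Lambda(T)}{512\,m\sqrt T}.
\end{equation*}
This proves \eqref{eq: lower}, given (P1)--(P4).

\emph{Step 3: the linear plant.} Let $\beta=L_h\sqrt{1-\lambda^2}$. The state has blocks $x^{(1)},\dots,x^{(N)}\in\R^n$, with
\begin{equation*}
    x^{(1)}_{k+1}=\beta u_k,\qquad x^{(q+1)}_{k+1}=\lambda x^{(q)}_k\quad(1\leq q<N).
\end{equation*}
The state matrix has norm at most $\lambda$, and block $q$ of $h(u)$ is $\beta\lambda^{q-1}u$. This gives (P1). Define
\begin{equation*}
    Z_i(x)=\frac1N\sum_{q=1}^N\phi\Big(\frac{(x^{(q)})^i}{\beta\lambda^{q-1}\epsilon}\Big),
\end{equation*}
which satisfies (P2). With $u_k=0$ for $k<0$, every trajectory has $Z_i(x_k)=\frac1N\sum_{q=1}^N\phi(u_{k-q}^i/\epsilon)$, and (P3) follows. Each of the $nN$ partial derivatives of $\Phi_\theta$ in $x$ is at most $2m\epsilon/(N\beta\lambda^{N-1})$ in absolute value. So (P4) holds for large $T$.

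\emph{Step 4: the plant with $3n$ states.} Each input coordinate drives its own copy of a system with scalar input $s$ and state $\chi=(a,p,w)$. Now put $\beta=L_h/2$, $\nu=\lambda\sqrt{1-\lambda^2}$, $A=2m\sqrt n\,\epsilon^2/L_x$ and
\begin{align*}
    \gamma(s)&=A\phi(s/\epsilon),\qquad h_1(s)=(\beta s,0,\gamma(s)),\\
    R(w,s)&=w+\sat_{4A/N}(\gamma(s)-w).
\end{align*}
With $e=\|\chi-h_1(s)\|$, the next state is
\begin{align*}
    a^+&=\beta s,\qquad p^+=\lambda^2e,\\
    w^+&=\gamma(s)+\sat_{\nu e}\big(R(w,s)-\gamma(s)\big).
\end{align*}
This map is Lipschitz, and $\|\chi^+-h_1(s)\|^2\leq(\lambda^4+\nu^2)e^2=\lambda^2e^2$. The function $\gamma$ is $(A/\epsilon)$-Lipschitz, and $A/\epsilon$ is a fixed multiple of $\epsilon$. Hence (P1) holds for large $T$.

Let $Z_i=w^i/A$, where $w^i$ belongs to copy $i$. Then (P2) holds. Also $\Phi_\theta=m\|u\|^2-\frac{L_x}{\sqrt n}\sum_i\theta_iw^i$, which gives (P4).

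For (P3), consider one copy and the rate limiter $\tilde w_{k+1}=R(\tilde w_k,s_k)$. Set $\tilde w_k=0$ for $k\leq0$ and $s_k=0$ for $k<0$. The limiter moves toward $\gamma(s_k)$ without overshoot, so $|\tilde w_k|\leq2A$ and $|\tilde w_{k+1}-\tilde w_k|\leq4A/N$. It suffices to prove $w_k=\tilde w_k$.

Fix $k\geq0$, and let $I$ be the smallest interval containing $\gamma(s_{k-N+1}),\dots,\gamma(s_k)$. The distance from $\tilde w_{k-N+1}$ to $I$ is at most $4A$. Each of the next $N$ steps turns a distance $d$ into at most $\max\{0,d-4A/N\}$. Hence $\tilde w_{k+1}\in I$, and
\begin{equation*}
    |\tilde w_{k+1}-\gamma(s_k)|\leq\frac A\epsilon\sum_{q=0}^{N-1}|s_{k-q}-s_{k-q-1}|.
\end{equation*}
Let $e_k=\|\chi_k-h_1(s_k)\|$. The first state component gives $e_k\geq\beta|s_k-s_{k-1}|$ for $k\geq0$. The second gives $e_k\geq\lambda^2e_{k-1}$ for $k\geq1$. So $|s_{k-q}-s_{k-q-1}|\leq\lambda^{-2q}e_k/\beta$ for every $q\geq0$, the left side being zero if $q>k$. For large $T$ we conclude that
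\begin{equation*}
    |\tilde w_{k+1}-\gamma(s_k)|\leq\frac{AN\lambda^{-2(N-1)}}{\epsilon\beta}\,e_k\leq\nu e_k.
\end{equation*}
If $w_k=\tilde w_k$, the saturation $\sat_{\nu e_k}$ therefore leaves its argument unchanged, and $w_{k+1}=\tilde w_{k+1}$. Induction from $w_0=0$ proves (P3).
\end{proof}

\subsection{Proof of Proposition~\ref{prop: noisefree}}
\label{proof: noisefree}
\begin{proof}
Let $Q(u)=\frac m2\|u\|^2$. Let $\sgn(t)=1$ for $t\geq0$ and $\sgn(t)=-1$ otherwise. The plant has state $x=(a,w)\in\R^n\times\R$, starts at zero, and follows
\begin{equation*}
    a^+=L_hu,\qquad w^+=\lambda\|L_hu-a\|\sgn(P),
\end{equation*}
where $P=Q(u)-Q(a/L_h)-L_xw$. Its equilibrium is $h(u)=(L_hu,0)$, and $\|x^+-h(u)\|\leq\lambda\|x-h(u)\|$. Take
\begin{equation*}
    \Phi_\pm(x,u)=Q(u)+L_xw\mp m\zeta^\top u.
\end{equation*}
Up to a constant, $\obj_\pm(u)=\frac m2\|u\mp\zeta\|^2$. So Assumptions~\ref{ap: plant}--\ref{ap: convex} hold and $u^*_\pm=\pm\zeta$.

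For $k\geq1$, let $\Delta=u_k-u_{k-1}$ and let $P_k$ be the value of $P$ at step $k$. Since $a_k=L_hu_{k-1}$,
\begin{equation*}
    y_k-y_{k-1}=P_k+\lambda L_xL_h\|\Delta\|\sgn(P_k)\mp m\zeta^\top\Delta.
\end{equation*}
If $\Delta=0$, this equals $P_k$ for both utilities. If $\Delta\neq0$, it has the sign $\sgn(P_k)$ for both, because $m\|\zeta\|<\lambda L_xL_h$. The two utilities thus produce the same answers for every input sequence, so $u_k$ has the same law under both. The claim follows from $\frac12(\|u_k-\zeta\|^2+\|u_k+\zeta\|^2)\geq\|\zeta\|^2$.
\end{proof}

\end{document}
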